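# Lower bounds for the relocated Douglas–Rachford algorithm under Lipschitz continuity and relative strong monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the relocated (variable stepsize) Douglas–Rachford algorithm for two maximally monotone operators, of which the first is $L$-Lipschitz and the second is $\mu$-strongly monotone *relative to the solution set*, in the sense of Atenas, Simi and Tam. Under ordinary strong monotonicity, accuracy $\varepsilon$ costs $O(\kappa\log(1/\varepsilon))$ iterations, where $\kappa=L/\mu$. We construct infinite-dimensional examples showing that no choice of stepsizes achieves this under the relative notion. For large $\kappa$ and $\varepsilon\to0$, the factor $\kappa$ must be replaced by at least $\kappa^{8/7}$ for stepsizes with a positive limit, $\kappa^{10/9}$ for stepsizes that change direction $O(\log(1/\varepsilon))$ times, and $\kappa^{41/40}$ for arbitrary stepsizes. The first two bounds are attained up to a factor $\log\kappa$.

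## 1 Introduction

Splitting algorithms solve a monotone inclusion $0\in(A_1+A_2)z$ in a real Hilbert space $\mathcal H$ by treating the two operators separately. The Douglas–Rachford algorithm [11] does so by iterating
$$T_\gamma:=\mathrm{Id}-J_{\gamma A_1}+J_{\gamma A_2}(2J_{\gamma A_1}-\mathrm{Id}),$$
where $J_A:=(\mathrm{Id}+A)^{-1}$. Both its speed and its fixed points depend on the stepsize $\gamma>0$. The *relocated Douglas–Rachford algorithm* of Atenas, Bauschke, Dao and Tam [3], which contains the method of Lorenz and Tran-Dinh [12], lets the stepsize vary:
$$x_{n+1}=\mathcal Q_{\gamma_{n+1}\leftarrow\gamma_n}T_{\gamma_n}x_n,\qquad \mathcal Q_{\delta\leftarrow\gamma}:=\tfrac\delta\gamma\mathrm{Id}+\bigl(1-\tfrac\delta\gamma\bigr)J_{\gamma A_1}.\tag{1}$$
Its approximate solutions are the shadows $z_n:=J_{\gamma_nA_1}x_n$.

Atenas, Simi and Tam [4] proved that (1) converges $R$-linearly when the stepsizes do and the operators $T_\gamma$ satisfy a uniform error bound. They verify the error bound in two settings. In one, $A_1$ is $L$-Lipschitz and $A_2$ is $\mu$-strongly monotone, so the solution is unique [4, Corollary 4.6]. In the other, the operators are paramonotone and there may be many solutions [4, Corollary 4.3]. For the latter they introduce *strong monotonicity relative to a set*, extending a notion of Peña, Vera and Zuluaga [17].

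Suppose now that strong monotonicity in the first setting is replaced by its relative version. This class is not treated in [4], but the main theorem there applies to it, and its proof gives accuracy $\varepsilon$ in $O(\kappa^2\log(1/\varepsilon))$ iterations, where $\kappa:=L/\mu$ (Remark 2.4). Under ordinary strong monotonicity, the contraction factor of Moursi and Vandenberghe [14] gives $O(\kappa\log(1/\varepsilon))$. It is natural to ask how much of this gap can be closed, and whether relocation helps.

Earlier tightness results do not answer this question. Those of Giselsson [9], of Moursi and Vandenberghe [14], and of Ryu, Taylor, Bergeling and Giselsson [18] concern constant stepsizes and strongly monotone problems. For gradient descent, varying the stepsize is known to improve the order of complexity [1], though only within limits [13]. We know of no earlier lower bound of order larger than $\kappa$ for the present class.

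We find the best exponent of $\kappa$ for two families of stepsizes and bound it below for all stepsizes. The table lists iteration counts for large $\kappa$ and $\varepsilon\to0$, omitting constants and the factor $\log(1/\varepsilon)$.

| Stepsizes | Lower bound | Upper bound |
|---|---|---|
| converging to a positive limit, as in [4] | $\kappa^{8/7}$ (Theorem 4.2) | $\kappa^{8/7}\log\kappa$ (Theorem 5.2) |
| changing direction $O(\log(1/\varepsilon))$ times | $\kappa^{10/9}$ (Theorem 4.3) | $\kappa^{10/9}\log\kappa$ (Theorem 5.2) |
| arbitrary | $\kappa^{41/40}$ (Theorem 4.4) | $\kappa^{10/9}\log\kappa$ (Theorem 5.2) |

Each lower bound holds on a problem fixed in advance, so it also covers adaptive rules. Within the stepsize assumptions of [4], the exponent $2$ can therefore be lowered to $8/7$ and no further. Periodic relocation between two stepsizes does polynomially better.

Section 2 fixes the problem class and derives its basic inequalities. Section 3 constructs the examples, Section 4 proves the lower bounds, and Section 5 proves the upper bounds. Section 6 lists what remains open.

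## 2 Preliminaries

We follow the terminology of [5]. The letter $C$ denotes positive absolute constants, which may change from line to line. We write $a_\pm:=\max\{\pm a,0\}$, and $P_X$ for the projection onto a closed convex set $X$.

**Definition 2.1** ([4, Definition 2.3]). An operator $A$ is *$\mu$-strongly monotone relative to* a nonempty closed convex set $X\subseteq\operatorname{dom}A$ if
$$\langle v-u,y-P_Xy\rangle\ge\mu\|y-P_Xy\|^2\qquad\forall (y,v)\in\operatorname{gra}A,\ \forall u\in A(P_Xy).$$

Replacing $(A_i,\gamma_n)$ by $(A_i/L,L\gamma_n)$ leaves (1) unchanged. We therefore take $L=1$ and $\mu=1/\kappa$, with $\kappa\ge2$.

**Definition 2.2.** The class $\mathcal C_\kappa$ consists of the pairs $(A_1,A_2)$ such that $A_1\colon\mathcal H\to\mathcal H$ is monotone and $1$-Lipschitz, $A_2$ is maximally monotone, $\mathcal P:=\operatorname{zer}(A_1+A_2)\neq\emptyset$, and $A_2$ is $\mu$-strongly monotone relative to $\mathcal P$.

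The set $\mathcal P$ is closed and convex because $A_1+A_2$ is maximally monotone. We measure the error by $d_n:=\operatorname{dist}(z_n,\mathcal P)$. On this class, (1) reads $x_n=z_n+\gamma_nA_1z_n$, where
$$y_n=J_{\gamma_nA_2}(z_n-\gamma_nA_1z_n),\qquad z_{n+1}=J_{\gamma_nA_1}(y_n+\gamma_nA_1z_n).\tag{2}$$
Moreover, $\mathcal F_\gamma:=\operatorname{Fix}T_\gamma=(\mathrm{Id}+\gamma A_1)\mathcal P$. Hence, for $\gamma\le1$,
$$\operatorname{dist}(z,\mathcal P)\le\operatorname{dist}(z+\gamma A_1z,\mathcal F_\gamma)\le2\operatorname{dist}(z,\mathcal P).\tag{3}$$

The operator $T_\gamma$ is firmly nonexpansive, and the operator $B_\gamma$ with graph $\{(T_\gamma x,x-T_\gamma x):x\in\mathcal H\}$ is maximally monotone [7]. Along an orbit $x_k=T_\gamma^kx_0$, the quantities $\|x_k-w\|$ for $w\in\mathcal F_\gamma$, and $\|x_k-x_{k+i}\|$ for $i\ge1$, are nonincreasing in $k$. The squared step lengths sum to at most $\operatorname{dist}^2(x_0,\mathcal F_\gamma)$, so
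$$\|x_k-x_{k+1}\|\le\operatorname{dist}(x_0,\mathcal F_\gamma)/\sqrt{k+1}.\tag{4}$$

The next lemma transfers relative strong monotonicity to $B_\gamma$.

**Lemma 2.3.** *Let $(A_1,A_2)\in\mathcal C_\kappa$, $\gamma\in(0,1]$ and $(x,r)\in\operatorname{gra}B_\gamma$. Then there are $w\in\mathcal F_\gamma$ and $p\ge0$ such that:*

*(i) $\langle r,x-w\rangle\ge\gamma\mu p^2$;*

*(ii) $\|x-w\|\le2p+\|r\|$;*

*(iii) $\langle x-w,w_0-w\rangle\le\langle r,x-w\rangle+(\gamma^2p+2\|r\|)\|w_0-w\|$ for all $w_0\in\mathcal F_\gamma$.*

*If $A_1$ is constant on $\mathcal P$, the last term in (iii) can be omitted.*

*Proof.* Put $z:=J_{\gamma A_1}(x+r)$, $g:=A_1z$ and $y:=J_{\gamma A_2}(z-\gamma g)$. Then $x=y+\gamma g$ and $r=z-y=\gamma(g+h)$ for some $h\in A_2y$. Let $\bar y:=P_{\mathcal P}y$, $\bar g:=A_1\bar y$, $w:=\bar y+\gamma\bar g$ and $p:=\|y-\bar y\|$. We have
$$\langle r,x-w\rangle=\gamma\langle h+\bar g,y-\bar y\rangle+\gamma\langle g-\bar g,z-\bar y\rangle.$$
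Since $-\bar g\in A_2\bar y$, the first term is at least $\gamma\mu p^2$. The second is nonnegative, which gives (i). Assertion (ii) follows from $\|g-\bar g\|\le p+\|r\|$.

For (iii), write $w_0=y_0+\gamma A_1y_0$ with $y_0\in\mathcal P$, and set $a:=y_0-\bar y$ and $f:=A_1y_0-\bar g$. Monotonicity of both operators gives $\langle a,f\rangle=0$, so $\|f\|\le\|a\|\le\|w_0-w\|$. Expanding $\langle g-\bar g-f,z-\bar y-a\rangle\ge0$ yields
$$\gamma\langle z-\bar y,f\rangle+\gamma\langle g-\bar g,a\rangle\le\gamma\langle g-\bar g,z-\bar y\rangle\le\langle r,x-w\rangle.$$
Together with $\langle y-\bar y,a\rangle\le0$, this gives
$$\langle x-w,a+\gamma f\rangle\le\langle r,x-w\rangle-\gamma\langle r,f\rangle+\gamma^2\langle g-\bar g,f\rangle,$$
which implies (iii). If $A_1$ is constant on $\mathcal P$, then $f=0$. ∎

**Remark 2.4.** By (i) and Young's inequality, $2p\le\frac12\|x-w\|+2\kappa\|r\|/\gamma$. With (ii), this gives
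$$\operatorname{dist}(x,\mathcal F_\gamma)\le(7\kappa/\gamma)\|x-T_\gamma x\|\qquad\forall x\in\mathcal H,\ \forall\gamma\in(0,1].$$
So [4, Theorem 3.7 and Remark 4.4] apply to $\mathcal C_\kappa$ on compact intervals of stepsizes in $(0,1]$. For $\gamma_n\equiv1$, the proof given there contracts the squared distance by the factor $1-(7\kappa)^{-2}$ per step.

The following proposition shows where slow examples cannot be found.

**Proposition 2.5.** *Let $(A_1,A_2)\in\mathcal C_\kappa$. If $A_1$ is paramonotone or $\mathcal P$ is a singleton, then*
$$\bigl(1+\tfrac1{18\kappa}\bigr)\operatorname{dist}^2(T_1\tilde x,\mathcal F_1)\le\operatorname{dist}^2(\tilde x,\mathcal F_1)\qquad\forall\tilde x\in\mathcal H.$$

*Proof.* As above, $\langle y-y',A_1y-A_1y'\rangle=0$ for $y,y'\in\mathcal P$, so in both cases $A_1$ is constant on $\mathcal P$. Apply Lemma 2.3 to $x:=T_1\tilde x$ and $r:=\tilde x-x$. Put $w_0:=P_{\mathcal F_1}\tilde x$ and $\Psi(\cdot):=\langle r,x-\cdot\rangle$, which is nonnegative on $\mathcal F_1$. The decrease $\Delta$ of the squared distance is at least $2\Psi(w_0)+\|r\|^2$. By (iii),
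$$\|w_0-w\|^2\le\langle\tilde x-w,w_0-w\rangle\le2\Psi(w)-\Psi(w_0).$$
Hence $\Psi(w)=\Psi(w_0)+\langle r,w_0-w\rangle\le\Delta+\frac12\Psi(w)$. Now (i) and (ii) give $\|x-w\|^2\le8p^2+2\|r\|^2\le18\kappa\Delta$. ∎

## 3 A slowly convergent family of inclusions

Our building block is the planar map $(u,\zeta)\mapsto(u,-u^2/\zeta)$. It is the homogeneous embedding of the identity, due to Andersen and Ye [2]; see also [15, Lemma 4.1]. We use a Lipschitz version of it. For $\Lambda\ge1$, define
$$\phi(u,\zeta):=\max_{|\lambda|\le\Lambda}(2\lambda u-\lambda^2\zeta).\tag{5}$$

**Lemma 3.1.** *The map $(u,\zeta)\mapsto(u,-\phi(u,\zeta))$ is Lipschitz and monotone on $\mathbb R^2$. The function $\phi$ vanishes exactly on $\{0\}\times\mathbb R_+$, and*
$$\Lambda^2\zeta_-\le\phi(u,\zeta)\le2\Lambda|u|+\Lambda^2\zeta_-,\qquad\phi(u,\zeta)\le u^2/\zeta\ \text{ if }\zeta>0.\tag{6}$$

*Proof.* Everything except monotonicity is immediate from (5). Take two points with $\zeta_1\ge\zeta_2$, and let $\lambda$ attain the maximum at the first. Then $\phi_1-\phi_2\le2\lambda(u_1-u_2)-\lambda^2(\zeta_1-\zeta_2)$, so
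$$(u_1-u_2)^2-(\phi_1-\phi_2)(\zeta_1-\zeta_2)\ge\bigl(u_1-u_2-\lambda(\zeta_1-\zeta_2)\bigr)^2\ge0.\qquad∎$$

We now couple infinitely many copies by a shift. The idea of letting an orbit slide along an orthonormal basis goes back to Genel and Lindenstrauss [8].

**Example 3.2.** Fix $\sigma\in(0,\frac12]$, $\nu>0$ and $\Lambda\ge1$. Let $S$ be the right shift on $\ell^2$, with coordinates indexed by $j\ge0$. On $E:=\ell^2\times\ell^2$, with $\phi$ acting coordinatewise, define
$$M(u,\zeta):=\bigl(\nu(u-Su)+\mu u,\,-\mu\phi(u,\zeta)\bigr),\qquad G(u,\zeta):=\tfrac12(u-\sigma\zeta,\ \zeta-\sigma u).$$
The operator $G$ is positive definite with norm less than one. On $\mathcal H:=E\times E$, define
$$A_1(a,b):=(G^{1/2}b,-G^{1/2}a),\qquad A_2(a,b):=(Ma,0)-A_1(a,b).$$

To each stepsize $\gamma>0$ we attach the numbers
$$s(\gamma):=\frac{\gamma^2}{2+\gamma^2},\qquad c:=\sigma s(\gamma),\qquad\tau:=\frac{2\gamma}{2+\gamma^2},\qquad t:=\frac\tau{1-c^2}.$$
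Since $\tau^2=2s(1-s)$, they satisfy
$$\tau\le t\le\tfrac43\tau\le\min\{1,\,2\gamma,\,2\sqrt{s}\}.\tag{7}$$
We write $z_n=((u_n,\zeta_n),b_n)$. When discussing a single step, we drop the index, mark the new iterate by a prime, and put $\phi':=\phi(u',\zeta')$.

**Lemma 3.3.** *The pair in Example 3.2 belongs to $\mathcal C_\kappa$, and $\mathcal P=\{((0,\zeta),b):\zeta\ge0\}$. Each step of (2) satisfies*
$$u'-u=t\bigl(\nu(Su'-u')+\mu(c\phi'-u')\bigr),\qquad\zeta'-\zeta=c(u'-u)+\tau\mu\phi'.\tag{8}$$
*If $u\ge0$, then $u'\ge0$.*

*Proof.* The operator $A_1$ is skew and has norm at most one. By Lemma 3.1, $A_2$ is monotone and Lipschitz, hence maximally monotone, and $\mathcal P$ is as stated. For $y=((u,\zeta),b)$ and $\bar y=P_{\mathcal P}y$, we have $y-\bar y=((u,-\zeta_-),0)$. Thus, by (6),
$$\langle A_2y-A_2\bar y,y-\bar y\rangle\ge\mu\|u\|^2+\mu\langle\phi(u,\zeta),\zeta_-\rangle\ge\mu\|y-\bar y\|^2.$$

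Consider a step from $z=(a,b)$ to $z'=(a',b')$, and let $y^1$ be the first component of the intermediate point $y$. The equations in (2) say that
$$(\mathrm{Id}-\gamma A_1)(y-z)=-\gamma(My^1,0),\qquad y-z=(\mathrm{Id}+\gamma A_1)(z'-z).$$
Since $-A_1^2=G\oplus G$, they give $b'=b$, then $y^1=a'$, and finally $(\mathrm{Id}+\gamma^2G)(a'-a)=-\gamma Ma'$. Solving this system for $u'-u$ yields (8). The last claim follows by induction on $j$ from
$$(1+t\nu+t\mu)u'_j=u_j+t\nu(Su')_j+t\mu c\phi'_j.\qquad∎$$

The motivation for the example is as follows. The algorithm decreases distances in the metric $\mathrm{Id}+\gamma^2G$. In that metric, the solution nearest to a point of the ray $\zeta=cu>0$ is the origin, and the building block is orthogonal to the direction of the origin. Little progress is therefore made on this ray. The shift moves $u$ to fresh coordinates before the iterate has time to leave it.

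To turn this into a proof, we use the weighted quantities
$$[f]_q:=\sum_jq^jf_j,\qquad\|f\|_q^2:=\sum_jq^{2j}f_j^2.$$
Given $q\in(1,\frac32]$, we always start from $\zeta_0=0$, $b_0=0$ and the indicator $u_0$ of $\{j:q^j\le e\}$.

**Lemma 3.4.** *Let $p\ge2$. Suppose $[u_n]_q\ge e^X[u_0]_q$, and either $[u_n]_{q^p}\le e^Y[u_0]_{q^p}$ or $\|u_n\|_{q^p}\le e^Y\|u_0\|_{q^p}$. Then*
$$d_n\ge\tfrac1{30}\exp\Bigl(\frac{pX-Y}{p-1}\Bigr)d_0.$$

*Proof.* Let $m:=\|u_0\|^2=d_0^2$. Then $m\ge1/\log q\ge(1-q^{-2})^{-1}$. Also, $[u_0]_q\ge m$, $[u_0]_{q^p}\le e^pm$ and $\|u_0\|_{q^p}\le e^p\sqrt m$.

Split the sum $[u_n]_q$ according to whether $q^j\le R$. By Cauchy–Schwarz, the first part is at most $R\sqrt m\|u_n\|$. The second is at most $R^{1-p}[u_n]_{q^p}$, and also at most $R^{1-p}\sqrt m\|u_n\|_{q^p}$. In either case,
$$me^X\le R\sqrt m\,\|u_n\|+mR^{1-p}e^{p+Y}.$$
Choose $R^{p-1}=2e^{p+Y-X}$, and use $4e^2<30$ and $d_n\ge\|u_n\|$. ∎

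## 4 Lower bounds for the relocated Douglas–Rachford algorithm

We measure the oscillation of the stepsizes by
$$\operatorname{Var}_n:=\sum_{k=1}^{n-1}|s(\gamma_k)-s(\gamma_{k-1})|.$$
The function $s$ is increasing with values in $(0,1)$. So $\operatorname{Var}_n\le k+1$ whenever $\gamma_0,\dots,\gamma_{n-1}$ change direction at most $k$ times. The first two lower bounds follow from one estimate.

**Proposition 4.1.** *Let $0<v\le\frac16$, and suppose $\alpha:=\mu/v\le\min\{\frac12,4\sigma^2\}$. In Example 3.2, take $\Lambda=\alpha^{-1/2}$, $\nu=\mu^{-2}$ and $q=1+v/\nu$. Then, for every sequence of positive stepsizes,*
$$d_n\ge\tfrac1{45}\exp\Bigl(-23\sum_{k<n}\varrho(\gamma_k)-10\sigma^2\operatorname{Var}_n\Bigr)d_0,\qquad\varrho(\gamma):=t^2v^2+t\mu\min\Bigl\{1,\frac\alpha{c^2}\Bigr\}.$$

*Proof.* Consider one step. Put $\lambda:=\min\{\Lambda,1/c\}\ge1$, so that $\alpha\lambda^2=\min\{1,\alpha/c^2\}$. Let $\xi:=\zeta-cu$ and $\xi':=\zeta'-cu'$. By (8), $\xi'=\xi+\tau\mu\phi'$. We claim that, coordinatewise,
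$$\xi'_+\le\xi_++2t\mu\lambda u',\tag{9}$$
$$t\mu(c\phi'-u')\le2\sigma(\xi_--\xi'_-),\tag{10}$$
$$u'-c\phi'\le\lambda\xi'_++\alpha\lambda^2u'.\tag{11}$$
Where $\xi'\ge0$, (6) gives $c\phi'\le u'$ and $\phi'\le2\lambda u'$, and (9) and (10) follow. Where $\xi'<0$, (9) is trivial, and (10) follows from $\xi_--\xi'_-=\tau\mu\phi'$ and $tc\le2\sigma\tau$. If $c\ge1/\Lambda$, testing (5) with $1/c$ gives $c\phi'\ge u'-\xi'/c$, and hence (11). Otherwise $\alpha\lambda^2=1$ and (11) is trivial.

The vector $\xi$ of step $k$ differs from the vector $\xi'$ of step $k-1$ by
$$\sigma\bigl(s(\gamma_{k-1})-s(\gamma_k)\bigr)u_k.\tag{12}$$

We first bound $[u_n]_{q^2}$ from above. Let $\bar v:=\nu(q^2-1)=2v+v^2\mu^2\le3v$. Insert (10) into (8), sum over $j\le j_0$ with weights $q^{2j}$, and let $j_0\to\infty$. This gives
$$(1-t\bar v)[u'+2\sigma\xi'_-]_{q^2}\le[u+2\sigma\xi_-]_{q^2}.$$
The bracket on the right is initially at most $\frac32[u_0]_{q^2}$. By (12), it grows between steps by a factor of at most $1+2\sigma^2|s(\gamma_k)-s(\gamma_{k-1})|$. We have $-\log(1-x)\le x+x^2$ on $[0,\frac12]$ and $v^2\mu^2\le\mu\alpha\lambda^2$. So Lemma 3.4 admits
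$$Y=\log\tfrac32+\sum\bigl(2tv+9t^2v^2+t\mu\alpha\lambda^2\bigr)+2\sigma^2\operatorname{Var}_n,$$
where the sum runs over the first $n$ steps. Together with (8) and (9), this also shows that the weighted sums below are finite.

Next we bound $V:=[u]_q$ from below. Put $\beta:=[\xi_+]_q/V$ and $\beta':=[\xi'_+]_q/V'$. Summing (8) gives
$$1-V/V'=tv-t\mu[u'-c\phi']_q/V'\ge tv/2.$$
Hence (9) and (11) yield
$$\beta'\le\bigl(1-\tfrac{tv}2\bigr)\beta+\tfrac{tv}2\,4\alpha\lambda,\qquad\log\frac{V'}V\ge tv-t\mu\lambda\beta-2t\mu\alpha\lambda^2,\tag{13}$$
where the second inequality uses $\beta'\le\beta+\alpha\lambda$.

Let $H(\beta):=\max_{0\le r\le\sqrt\alpha}(2r\beta-r^2)$. This function is convex, nondecreasing and $4\sigma$-Lipschitz, and $0\le H(\beta)\le\beta^2$. Take $r=\alpha\lambda$, and then apply $H$ to the first inequality in (13). We obtain
$$t\mu\lambda\beta\le\tfrac{tv}2\bigl(H(\beta)+\alpha^2\lambda^2\bigr)\le H(\beta)-H(\beta')+9t\mu\alpha\lambda^2.$$
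Initially $\beta=0$. By (12), $H(\beta)$ increases between steps by at most $4\sigma^2|s(\gamma_k)-s(\gamma_{k-1})|$. Telescoping, we may take
$$X=\sum\bigl(tv-11t\mu\alpha\lambda^2\bigr)-4\sigma^2\operatorname{Var}_n.$$
Lemma 3.4 with $p=2$ completes the proof. ∎

In the following theorems, $\kappa_0$ is a sufficiently large absolute constant. An *instance* is a pair in $\mathcal C_\kappa$ together with an initial shadow $z_0\notin\mathcal P$. Define
$$N(\gamma):=\frac\kappa a+(a\kappa)^{4/3},\qquad\text{where }a:=\min\{\gamma,1\}.$$
Then $N(\gamma)\ge\kappa^{8/7}$ for all $\gamma>0$, and $N(\kappa^{-1/7})=2\kappa^{8/7}$.

**Theorem 4.2** (Constant and convergent stepsizes). *Let $\kappa\ge\kappa_0$.*

*(i) For each $\gamma>0$, there is an instance on which the constant stepsize $\gamma$ gives $d_n\ge\frac1{45}e^{-Cn/N(\gamma)}d_0$ for all $n$.*

*(ii) There is a single instance on which all positive stepsizes with $\gamma_n\to\gamma^*\in(0,\infty)$ give*
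$$\liminf_{n\to\infty}d_n^{1/n}\ge e^{-C/N(\gamma^*)}\ge1-C\kappa^{-8/7}.$$

*Proof.* (i) If $a\le\mu^{1/7}$, then $N(\gamma)\le2\kappa/\gamma$. In this case take $A_1=0$ and $A_2=\mu\,\mathrm{Id}$ on $\mathbb R$, for which $z_{n+1}=z_n/(1+\gamma_n\mu)$.

Otherwise $N(\gamma)\le2(a\kappa)^{4/3}$. Apply Proposition 4.1 with $\sigma=\frac12$ and $v=\mu^{2/3}a^{-5/3}\in[\mu^{2/3},\mu^{3/7}]$. Since $t\le2a$ and $c\ge a^2/6$,
$$\varrho(\gamma)\le4a^2v^2+\frac{72\mu^2}{a^3v}=76(a\kappa)^{-4/3}.\tag{14}$$

(ii) The class $\mathcal C_\kappa$ is closed under finite Cartesian products. Take the product of the scalar instance and the instances constructed in (i) for the values $2^{-i}\in(\mu^{1/7},1]$. If $\gamma^*\le\mu^{1/7}$, the scalar factor gives the claim. Otherwise, some factor has its parameter $v$ within a factor $4$ of the one used for $\gamma^*$ in (14). On that factor, $\varrho(\gamma^*)\le C/N(\gamma^*)$. Since $\varrho(\gamma_n)\to\varrho(\gamma^*)$ and $\operatorname{Var}_n=o(n)$, Proposition 4.1 gives the claim. ∎

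**Theorem 4.3** (Stepsizes with limited oscillation). *Let $\kappa\ge\kappa_0$ and $1\le K\le\sqrt\kappa$. There is an instance on which every sequence of positive stepsizes gives*
$$d_n\ge\tfrac1{45}\exp\Bigl(-\frac{92K^{2/9}n}{\kappa^{10/9}}-\frac{3\operatorname{Var}_n}K\Bigr)d_0\qquad\forall n.$$

*Proof.* Take $\sigma=1/(2\sqrt K)$ and $v=\mu^{5/9}K^{1/9}\le\sqrt\mu$. Then $\alpha=\mu^{4/9}K^{-1/9}\le1/K=4\sigma^2$, so Proposition 4.1 applies. By (7) and $\min\{1,x\}\le x^{1/4}$, every $\gamma>0$ satisfies
$$\varrho(\gamma)\le v^2+2\sqrt s\,\mu\Bigl(\frac{\alpha}{\sigma^2s^2}\Bigr)^{1/4}=v^2+2\mu(4K\alpha)^{1/4}\le4K^{2/9}\mu^{10/9}.\qquad∎$$

In particular, let $\varepsilon\le45^{-2}$, and suppose that $d_n\le\varepsilon d_0$ and $\operatorname{Var}_n\le\frac K{10}\log(1/\varepsilon)$. Then $n\ge K^{-2/9}\kappa^{10/9}\log(1/\varepsilon)/C$.

Theorem 4.3 says nothing about rapidly oscillating stepsizes. These require different parameters and a different estimate.

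**Theorem 4.4** (Arbitrary stepsizes). *Let $\kappa\ge\kappa_0$. There is an instance on which every sequence of positive stepsizes gives*
$$d_n\ge\tfrac1{30}\exp\bigl(-Cn/\kappa^{41/40}\bigr)d_0\qquad\forall n.$$

*Proof.* Put $\delta:=\mu^{1/40}$. Use Example 3.2 with $\sigma=\frac12$, $\nu=1$ and $\Lambda=\delta^{-3}$. Set
$$v:=\delta^{24},\qquad\omega:=\Lambda\sqrt\mu=\delta^{17},\qquad q:=1+v,$$
and define $p$ by $q^p=1+\omega$. Sums without limits run over the first $n$ steps, and $\Theta:=\sum t\le n$. By (7), $t\le3\sqrt c$.

We begin with the upper estimate. Let $|f|^2:=\sum_{j\le j_0}(1+\omega)^{2j}f_j^2$, and use the associated inner product. For $g:=Su'-u'$, we have
$$2\langle g,u'\rangle=|Su'|^2-|u'|^2-|g|^2\le(2\omega+\omega^2)|u'|^2-|g|^2.$$
By (6) and (8), $u'-u=t(g+f_1)$ and $\zeta'-\zeta=t(cg+f_2)$, where $|f_i|\le2\omega^2(|u'|+|\zeta'|)$. Let $\mathcal E:=|u|^2+\omega|\zeta|^2$. Since $\omega$ is small, Young's inequality gives
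$$\begin{aligned}\mathcal E'-\mathcal E&\le2\langle u'-u,u'\rangle+2\omega\langle\zeta'-\zeta,\zeta'\rangle\\&\le t\bigl((2\omega+\omega^2)|u'|^2-|g|^2+\omega|g||\zeta'|+2|f_1||u'|+2\omega|f_2||\zeta'|\bigr)\\&\le t\bigl((2\omega+C\omega^2)|u'|^2+\omega^2|\zeta'|^2\bigr)\le t(2\omega+C\omega^2)\mathcal E'.\end{aligned}$$
Iterating and letting $j_0\to\infty$, we obtain $\|u_n\|_{q^p}\le e^Y\|u_0\|_{q^p}$ with $Y=\omega\Theta+C\omega^2n$. The same estimate shows that the sums $[\,\cdot\,]_q$ below converge absolutely.

For the lower estimate, put $V:=[u]_q$, $\varphi:=[\phi']_q/V'$ and $\Pi:=\sum tc\varphi$. By (8),
$$1-V/V'=t(v-\mu+\mu c\varphi)\ge t(v-\mu)\ge tv/2.\tag{15}$$
Hence $\log(V_n/V_0)\ge v\Theta-\mu(\Theta-\Pi)$. We shall prove that
$$\Theta-\Pi\le C\delta n.\tag{16}$$
In doing so, we may assume $\Pi\le n$.

Let $\beta:=[\zeta_-]_q/V$. By (8), $\zeta'-\zeta\ge-2ctu'$, so $\beta'\le(1-tv/2)\beta+2ct$. Since $\beta=0$ initially, this gives $\beta\le2/v$ throughout. It also gives $(1+tv/2)\beta'\le\beta+3ct$, and hence $\beta'^2-\beta^2+tv\beta'^2\le6ct\beta'$. Together with (6), we obtain
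$$\Lambda^2\beta'\le\varphi\le2\Lambda+\Lambda^2\beta'\le\frac{4\Lambda^2}v,\qquad\sum t\beta'^2\le\frac{6\Pi}{v\Lambda^2}\le6\delta^{-18}n.\tag{17}$$

By (8) and (15), $[\zeta]_q$ is nondecreasing, and so it is nonnegative. Put $W:=[\zeta]_q+V/\Lambda$ and $\lambda:=V'/W'\in(0,\Lambda]$. Testing (5) with this $\lambda$ gives $\varphi\ge2\lambda-\lambda^2[\zeta']_q/V'\ge\lambda$. Furthermore,
$$1-\frac W{W'}=\lambda\Bigl(\bigl(c+\tfrac1\Lambda\bigr)\bigl(1-\tfrac V{V'}\bigr)+\tau\mu\varphi\Bigr)\le tv\Bigl(c\lambda+\frac\lambda\Lambda+2\delta^{13}\varphi\Bigr).$$
By (17), the right-hand side is at most $\delta$. So $\log(W'/W)$ is at most $1+\delta$ times the right-hand side. Since $W_n/W_0\ge V_n/V_0\ge e^{(v-\mu)\Theta}$, it follows that
$$(1-\delta^{16})\Theta\le(1+\delta)\Bigl(\Pi+\sum t\frac\lambda\Lambda+2\delta^{13}\sum t\varphi\Bigr).\tag{18}$$

It remains to bound the two sums in (18). If $c\ge\delta^2$, then $\lambda/\Lambda\le\delta c\varphi$. Otherwise $t\lambda/\Lambda\le t\le3\delta$. So the first sum is at most $4\delta n$.

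The steps with $c\ge\delta^{12}$ contribute at most $\delta\Pi$ to $\delta^{13}\sum t\varphi$. Over the remaining steps, $t$ sums to at most $3\delta^6n$. By (17) and Cauchy–Schwarz, they contribute at most
$$2\delta^{10}n+\delta^7(3\delta^6n)^{1/2}(6\delta^{-18}n)^{1/2}\le C\delta n.$$
This proves (16), so we may take $X=v\Theta-C\delta\mu n$.

Finally, $pv\ge\log(1+\omega)\ge\omega-\omega^2$. Hence $p\ge2$ and $p-1\ge p/2\ge\omega/(4v)$, and therefore
$$\frac{pX-Y}{p-1}\ge-C(\delta\mu+v\omega)n\ge-C\delta^{41}n.$$
Lemma 3.4 completes the proof. ∎

**Remark 4.5.** These bounds concern algorithm (1), and other algorithms can beat them. After $n$ steps, Halpern's iteration for $T_1$ has residual at most $2\operatorname{dist}(x_0,\mathcal F_1)/(n+1)$ [10]. By Remark 2.4, restarting it (cf. [16]) halves the distance every $O(\kappa)$ steps.

## 5 Upper bounds for the relocated Douglas–Rachford algorithm

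We now show that the exponents $8/7$ and $10/9$ are attained. The key estimate says that a small initial residual speeds up the decrease of the distance. Its proof applies Lemma 2.3 near an average of the iterates. The passage from the average to the graph of $B_\gamma$ uses the identity behind the transportation formula of Burachik, Sagastizábal and Svaiter [6].

**Proposition 5.1.** *Let $(A_1,A_2)\in\mathcal C_\kappa$, $\gamma\in[1/\kappa,1]$, $D,\delta>0$ and $x_k:=T_\gamma^kx_0$. Suppose $\operatorname{dist}(x_0,\mathcal F_\gamma)\le D$ and $\|x_0-x_1\|\le\delta D$. Then*
$$\operatorname{dist}(x_n,\mathcal F_\gamma)\le\frac D{16}\qquad\text{for all }n\ge C\Bigl(\frac\kappa\gamma+\delta\gamma^2\kappa^2\Bigr)\log\kappa.$$

*Proof.* By rescaling, assume $D=1$. Put
$$m:=8+\lceil16\gamma^3\kappa\rceil,\qquad\ell:=\min\{m,\lceil1/(32\delta)\rceil\},\qquad n_*:=Jm,$$
where the integer $J$ is chosen below. Note that $\gamma\mu m\le25$. With $D_n:=\operatorname{dist}(x_n,\mathcal F_\gamma)$, define
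$$\mathcal E_n:=D_n^2+\frac1m\sum_{i\ge1}2^{-i/m}\|x_n-x_{n+i}\|^2.$$
Every term is nonincreasing in $n$. Also $\mathcal E_0\le7$, because $\|x_0-x_i\|\le2D_0$. We claim that
$$D_{n+n_*}\ge\tfrac1{16}\quad\Longrightarrow\quad\Delta:=\mathcal E_n-\mathcal E_{n+n_*}\ge\gamma\mu\ell/C.\tag{19}$$

To prove this, shift the index so that $n=0$, and translate so that $P_{\mathcal F_\gamma}x_0=0$. Put $r_k:=x_{k-1}-x_k$, so that $(x_k,r_k)\in\operatorname{gra}B_\gamma$ and $\|r_k\|\le\delta$. For $w\in\mathcal F_\gamma$, let $\Psi_k(w):=\langle r_k,x_k-w\rangle\ge0$. For $0\le k\le n_*$, we have $\|x_{n_*}-w\|^2\ge D_0^2-\Delta\ge\|x_k\|^2-\Delta$. Therefore
$$\sum_{j=k+1}^{n_*}\bigl(2\Psi_j(w)+\|r_j\|^2\bigr)=\|x_k-w\|^2-\|x_{n_*}-w\|^2\le\Delta+\|w\|^2-2\langle x_k,w\rangle.\tag{20}$$

*Step 1: an average that is not small.* Let $b_k:=2^{(k-n_*)/m}/(4m)$ for $1\le k\le n_*$. These weights sum to at most $\frac12$. Among the last $m$ indices, choose $\lfloor m/\ell\rfloor$ disjoint blocks of $\ell$ consecutive indices. Within a block, every $x_k$ lies within $\frac1{32}$ of the first, whose norm is at least $\frac1{16}$. So the sum of $b_kx_k$ over a block has norm at least $\ell/(256m)$.

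Set $a_k:=b_k(3\pm1)/4$ on the blocks, with one independent uniform sign per block, and $a_k:=b_k$ elsewhere. Write $\bar x:=\sum a_kx_k$ and $\bar r:=\sum a_kr_k$. Taking expectations shows that some choice of signs gives
$$\|\bar x\|^2\ge\ell/(Cm).\tag{21}$$
Fix that choice.

*Step 2: a nearby point of the graph.* Let $a_*:=1-\sum a_k\ge\frac12$ and
$$\eta:=\sum_ka_k\Psi_k(0)-\langle\bar r,\bar x\rangle=a_*\sum_ka_k\Psi_k(0)+\sum_{j<k}a_ja_k\langle r_j-r_k,x_j-x_k\rangle.$$
By (20), the first term on the right is at most $\Delta/(8m)$. For the second, use $a_ja_{j+i}\le2^{-i/m}/(16m^2)$ and
$$0\le2\langle r_j-r_{j+i},x_j-x_{j+i}\rangle\le\|x_{j-1}-x_{j-1+i}\|^2-\|x_j-x_{j+i}\|^2.$$
Telescoping in $j$ bounds it by $\Delta/(32m)$. Thus $\eta\le\Delta/m$.

By Minty's theorem, there is $(x,r)\in\operatorname{gra}B_\gamma$ with $x+mr=\bar x+m\bar r$. It satisfies
$$a_*\langle r,x\rangle+\sum_ka_k\langle r-r_k,x-x_k\rangle=\eta-\|x-\bar x\|^2/m.$$
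Every term on the left is nonnegative, and $\|r_k\|^2\le\Delta$ by (20). Hence
$$\|x-\bar x\|\le\sqrt\Delta,\qquad m\langle r,x\rangle\le2\Delta,\qquad\|r\|\le\sqrt\Delta.\tag{22}$$

*Step 3: the average is small.* Let $w$ and $p$ be given by Lemma 2.3 for $(x,r)$, and put $\Psi:=\langle r,x-w\rangle$. By (22) and $-\langle r_j,w\rangle\le\Psi_j(w)$,
$$m\Psi\le2\Delta+\sqrt\Delta\|w\|+m\sum_ja_j\Psi_j(w).$$
The weights satisfy $ma_j\le2^{-J}$ for $j\le m$, and $ma_j\le4\sum_{k<j}a_k$ for $j>m$. So (20) and $\|x_0\|\le1$ give
$$m\sum_ja_j\Psi_j(w)\le2\Delta+2\|w\|^2+2^{-J}\|w\|-4\langle\bar x,w\rangle.$$
Lemma 2.3(iii) with $w_0=0$, together with (22), gives
$$-\langle\bar x,w\rangle\le\Psi-\|w\|^2+(\gamma^2p+3\sqrt\Delta)\|w\|.$$
Combining the last three inequalities and using Young's inequality, we obtain
$$(m-4)\Psi+\|w\|^2\le8\gamma^4p^2+C(\Delta+4^{-J}).$$

Now $\Psi\ge\gamma\mu p^2$, and our choice of $m$ ensures $(m-4)\gamma\mu-8\gamma^4\ge\gamma\mu m/2$. Also, $\|\bar x\|\le\|w\|+2p+2\sqrt\Delta$ by Lemma 2.3(ii) and (22). Consequently,
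$$\gamma\mu m\|\bar x\|^2\le C(\Delta+4^{-J}).$$
With (21), this gives $\gamma\mu\ell\le C(\Delta+4^{-J})$. Since $\gamma\mu\ell\ge\kappa^{-2}$, a choice $J\le C\log\kappa$ absorbs the last term and proves (19).

By (19), the distance drops below $\frac1{16}$ within $CJm/(\gamma\mu\ell)$ steps. By (4), we may assume $\delta\le1$. Then $m/\ell\le C(1+\delta\gamma^3\kappa)$, which gives the stated bound. ∎

**Theorem 5.2** (Stepsizes attaining the exponents). *Let $(A_1,A_2)\in\mathcal C_\kappa$ and $\varepsilon\in(0,\frac12]$.*

*(i) A constant stepsize $\gamma\in[1/\kappa,1]$ gives $d_n\le\varepsilon d_0$ for all $n\ge CN(\gamma)\log\kappa\log(1/\varepsilon)$.*

*(ii) Let $n_1:=\lceil C_1\kappa^{10/9}\log\kappa\rceil$, where $C_1$ is a sufficiently large absolute constant. Alternate between $n_1$ steps with stepsize $1$ and $n_1$ steps with stepsize $\kappa^{-1/9}$. Then $d_n\le\varepsilon d_0$ for all $n\ge C\kappa^{10/9}\log\kappa\log(1/\varepsilon)$.*

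*Proof.* (i) Let $D:=\operatorname{dist}(x_0,\mathcal F_\gamma)$. By (4), after $\lceil(\gamma\kappa)^{4/3}\rceil$ steps, Proposition 5.1 applies with $\delta=(\gamma\kappa)^{-2/3}$. So the distance to $\mathcal F_\gamma$ is divided by $16$ within $CN(\gamma)\log\kappa$ steps. Repeat this and use (3).

(ii) Let $\gamma:=\kappa^{-1/9}$, $z:=z_{n_1}$, $y:=J_{A_2}(z-A_1z)$ and $r:=z-y$. By (3) and (4),
$$\operatorname{dist}(z,\mathcal P)\le2d_0,\qquad\|r\|\le2d_0/\sqrt{n_1}.$$
The vector $h:=r-A_1z$ lies in $A_2y$ and satisfies $\|h+A_1y\|\le2\|r\|$. Therefore $\tilde x:=y+\gamma A_1y$ satisfies
$$\|\tilde x-T_\gamma\tilde x\|=\|J_{\gamma A_2}(y+\gamma h)-J_{\gamma A_2}(y-\gamma A_1y)\|\le2\gamma\|r\|.$$

The relocated iterate $x_{n_1}=z+\gamma A_1z$ lies within $2\|r\|\le d_0/8$ of $\tilde x$, and their orbits under $T_\gamma$ stay this close. Apply Proposition 5.1 to $\tilde x$ with $D=5d_0$ and $\delta=\gamma\kappa^{-5/9}$. Since $\kappa/\gamma+\delta\gamma^2\kappa^2=2\kappa^{10/9}$, we get
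$$d_{2n_1}\le\tfrac5{16}d_0+\tfrac18d_0\le\tfrac12d_0.$$
By (3), $d_n\le4d_0$ throughout the period. Repeating the argument for each period proves the claim. ∎

**Remark 5.3.** Theorems 4.2(i) and 5.2(i) determine the worst-case cost of every constant stepsize in $[1/\kappa,1]$ up to a factor $\log\kappa$. In the original units, this cost is
$$\frac1{\gamma\mu}+\Bigl(\frac{\gamma L^2}\mu\Bigr)^{4/3}.$$
It is smallest for $\gamma$ of order $\kappa^{-1/7}/L$, whereas the choice $\gamma=1/L$ costs $\kappa^{4/3}$. On the single instance of Theorem 4.2(ii), the periodic stepsizes of Theorem 5.2(ii) are asymptotically faster than every stepsize sequence with a positive limit, by a factor of at least $\kappa^{2/63}/(C\log\kappa)$.

## 6 Conclusion

When $A_1$ is monotone and Lipschitz, strong monotonicity of $A_2$ relative to the solution set gives linear convergence of the relocated Douglas–Rachford algorithm with suitable stepsizes. However, no stepsize rule recovers the worst-case rate of the strongly monotone case. The best exponent of $\kappa$ is $8/7$ for stepsizes with a positive limit, and $10/9$ for stepsizes with boundedly many changes of direction per halving of the error. The exponent $1$ is attained if $A_1$ is paramonotone or the solution is unique.

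Three questions remain open. For unrestricted stepsizes, we have only placed the exponent between $41/40$ and $10/9$. We do not know whether the factor $\log\kappa$ in Theorem 5.2 can be removed. Finally, our examples are infinite-dimensional, and we have not determined the complexity in a fixed dimension.
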